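# A Short Proof of Sufficient Descent for Mode Insertion in Constrained Switched Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gonzalez, Vasudevan, Kamgarpour, Sastry, Bajcsy, and Tomlin introduced a bi-level algorithm for the optimal control of state-constrained switched systems. Their main theorem says that if the inner, fixed-sequence algorithm has the sufficient descent property with respect to the optimality function of the full problem, then so does the bi-level algorithm. In this paper, we prove the theorem for Lipschitz data and bounded, right-continuous inputs by one finite-dimensional compactness argument. No variational equation, costate, or continuity of the optimality function is needed. When the iterates are kept feasible, one Gronwall estimate then gives their convergence statement. An example shows that the theorem becomes false if the hypothesis on the inner algorithm is replaced by exact solution of the inner problem.

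**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**Keywords:** Switched systems, Mode insertion, Sufficient descent

## 1. INTRODUCTION

To control a switched system optimally, one must choose a sequence of modes, the time spent in each, and a continuous input. The first choice is combinatorial, and many numerical methods separate it from the other two. Xu and Antsaklis optimize the continuous variables for a prescribed sequence [9]. Axelsson et al. update the sequence of an autonomous system by inserting one mode at a time [1]. Gonzalez et al. extend this technique to systems with inputs and state constraints [3], and later to infeasible starting points [5].

Subsequent convergence results concern different algorithms. Wardi and Egerstedt change the mode on sets of positive measure using an Armijo rule [8]. Vasudevan et al. [7] and Chen and Zhang [2] relax the discrete input and project back. The work closest to ours therefore remains [3], whose proofs are deferred to the report [4]. Section 4 of [3] reaches the main theorem after nine propositions and an intermediate theorem. These treat, among other things, convergence of trajectories, continuity of the insertion, and the first variations of the trajectory, the cost, and the constraint. We were unable to consult the proofs in [4], so our comparison is with this chain of results, none of which we use.

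In this paper, we prove the main theorem of [3] under its own hypotheses, the essential one being sufficient descent of the inner algorithm. The chosen insertion may vary discontinuously with the current point, but there is no need to follow it. An insertion of zero duration only rewrites the same control as a slightly longer list, and lists of bounded length and bounded total duration form a compact set. A failure of sufficient descent for the outer algorithm therefore produces, in the limit, a failure for the inner one.

The problem, the algorithm, and the theorem are those of [3]. The passage from sufficient descent to convergence is Polak's [6, Theorem 1.2.8], and we reproduce it for completeness. Comparing schedules as functions of time, and the Gronwall estimate, are standard; see [7, 8]. Our contributions are the compactness proof and the example.

Section 2 sets up the problem, Section 3 recalls the algorithm, Section 4 contains the proofs, Section 5 gives the example, and Section 6 concludes.

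## 2. PROBLEM FORMULATION

In this section, we fix the notation and the standing assumptions. Let $\mathcal Q=\{1,\dots,R\}$ be the set of modes, with vector fields $f_q:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$. A point of the optimization space $\mathcal X$ is a triple $\xi=(\sigma,s,u)$ consisting of:

- a mode sequence $\sigma\in\mathcal Q^N$ of some finite length $N=N(\xi)\ge1$;
- durations $s\in[0,\infty)^N$, one for each entry of $\sigma$, as in [3, Section 5.1];
- an input $u\in L^2([0,\infty),\mathbb R^m)$ with $\|u(t)\|\le M$ for all $t$.

Padding duration vectors with zeros, we use the metric

$$d(\xi,\xi')=\mathbb 1\{\sigma\ne\sigma'\}+\|s-s'\|_1+\|u-u'\|_2. \tag{1}$$

In particular, points at distance less than $1$ have the same mode sequence.

The jump times are $\mu(i;s)=s(1)+\dots+s(i)$, with $\mu(0;s)=0$, and the horizon is $\mu_f(\xi)=\|s\|_1$. For $t>0$, the active mode is

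$$\pi_\xi(t)=\begin{cases}\sigma(i)&\text{if }\mu(i-1;s)<t\le\mu(i;s),\\ NF&\text{if }t>\mu_f(\xi),\end{cases}$$

where $NF$ is an extra mode with $f_{NF}=0$. Thus $\pi_\xi$ is a left-continuous step function, and it determines the horizon. We call $(\pi_\xi,u)$ the *signal* of $\xi$, and write $\xi\sim\xi'$ when two points have the same signal.

The trajectory solves $\dot x(t)=f_{\pi_\xi(t)}(x(t),u(t))$ with $x(0)=x_0$. The cost and the constraint function are

$$J(\xi)=\int_0^{\mu_f}L(x(t),u(t))\,dt+\phi(x(\mu_f)),\qquad \psi(\xi)=\max_{1\le j\le N_c}\ \max_{t\in[0,\mu_f]}h_j(x(t)).$$

The problem is to minimize $J$ over $\mathcal F=\{\xi\in\mathcal X:\psi(\xi)\le0\}$.

**Assumption 1.** *The functions $L$ and $f_q$ are Lipschitz in $(x,u)$.*

**Assumption 2.** *The functions $\phi$ and $h_j$ are Lipschitz.*

**Assumption 3.** *The inputs of points of $\mathcal X$ are right-continuous.*

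In [3], the functions in Assumptions 1 and 2 must also have Lipschitz derivatives. We do not need this.

## 3. OPTIMIZATION ALGORITHM

In this section, we recall the insertion, the optimality function, and the algorithm of [3].

Suppose $\mu_f(\xi)>0$, and let $\eta=(\alpha,\tau,v)$ with $\alpha\in\mathcal Q$, $\tau\in[0,\mu_f]$, and $\|v\|\le M$. Let $I_\lambda$ be $[0,\lambda]$ if $\tau=0$, $[\mu_f-\lambda,\mu_f]$ if $\tau=\mu_f$, and $[\tau-\lambda/2,\tau+\lambda/2]$ otherwise. For small $\lambda\ge0$, the *insertion* $\rho^\eta_\xi(\lambda)\in\mathcal X$ is formed as follows.

1. If $\tau$ is not a jump time, the entry of $\sigma$ active at $\tau$ is split in two.
2. An entry $\alpha$ is added, occupying $I_\lambda$, and its neighbors in time are shortened accordingly.
3. The input is set to $v$ on $I_\lambda$, and its right-continuous representative is taken.

So the signal becomes $(\alpha,v)$ inside $I_\lambda$ and is unchanged outside. For $G\in\{J,\psi\}$, put

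$$DG(\xi;\eta)=\limsup_{\lambda\downarrow0}\frac{G(\rho^\eta_\xi(\lambda))-G(\xi)}{\lambda}.$$

The optimality function is

$$\theta(\xi)=\inf_\eta\ \max\{DJ(\xi;\eta),\ \psi(\xi)+D\psi(\xi;\eta)\}. \tag{2}$$

In [3], this is written with limits and a minimum, and (2) agrees with that definition whenever they exist. If $\mu_f(\xi)=0$, there is no room for an insertion and we set $\theta(\xi)=0$.

**Definition 1 (Sufficient Descent).** *A map $b:\mathcal X\to\mathcal X$ has the sufficient descent property if, for every $\xi$ with $\theta(\xi)<0$, there are $\delta>0$ and a neighborhood $U$ of $\xi$ such that*

$$J(b(\xi'))-J(\xi')\le-\delta\qquad\text{for all }\xi'\in U\cap\mathcal F.$$

The *inner problem* is to minimize $J$ over the feasible points with a given mode sequence. The *inner algorithm* is a map $\hat a:\mathcal X\to\mathcal X$ that leaves the mode sequence unchanged. The following is Assumption 4 of [3], where it is stressed that the optimality function in question is the one for the entire algorithm.

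**Assumption 4.** *For each fixed mode sequence, $\hat a$ has the sufficient descent property with respect to $\theta$.*

By (1), this says exactly that $\hat a$ satisfies Definition 1.

The outer step picks a minimizer $\eta$ in (2), inserts its mode with zero duration, and starts the inner algorithm there:

$$a(\xi)=\hat a(r(\xi)),\qquad r(\xi)=\rho^\eta_\xi(0).$$

If no minimizer exists, any $\eta$ may be used. If the horizon is zero, we set $r(\xi)=\xi$.

> **Algorithm 1** [3]
>
> **Data:** $\xi_0\in\mathcal X$.
>
> **Step 0.** Set $\xi_1=\hat a(\xi_0)$ and $j=1$.
>
> **Step 1.** If $\theta(\xi_j)=0$, stop.
>
> **Step 2.** Set $\xi_{j+1}=a(\xi_j)$, increase $j$ by one, and return to Step 1.

An insertion of zero duration leaves the signal unchanged and adds at most two entries. Hence

$$r(\xi)\sim\xi\qquad\text{and}\qquad N(r(\xi))\le N(\xi)+2. \tag{3}$$

We use no other property of $r$.

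## 4. ALGORITHM ANALYSIS

In this section, we first establish continuity and then prove sufficient descent and convergence. The main theorem needs only Proposition 1 and Proposition 3(i). The other estimates serve the convergence statement.

### 4.1 Continuity of the Cost and Constraints

Let $\Delta(\xi,\xi')$ be the Lebesgue measure of $\{t>0:\pi_\xi(t)\ne\pi_{\xi'}(t)\}$. It satisfies the triangle inequality. Since the mode functions are left-continuous step functions, $\Delta(\xi,\xi')=0$ only if $\pi_\xi=\pi_{\xi'}$.

**Proposition 1.** *If $\xi_k\to\xi$, then $\Delta(\xi_k,\xi)\to0$.*

*Proof.* For large $k$, the two points have the same mode sequence, of length $N$. Their active modes can then differ at $t$ only if $t$ lies between $\mu(i;s_k)$ and $\mu(i;s)$ for some $1\le i\le N$. Hence $\Delta(\xi_k,\xi)\le N\|s_k-s\|_1$. ∎

**Proposition 2.** *Let Assumptions 1 and 2 hold. For each $T>0$ there is a constant $C$ such that, whenever $\xi$ and $\xi'$ have horizons at most $T$,*

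$$|J(\xi)-J(\xi')|+|\psi(\xi)-\psi(\xi')|\le C\Big(\Delta(\xi,\xi')+\int_0^T\|u-u'\|\,dt\Big). \tag{4}$$

*In particular, $J$ and $\psi$ are continuous.*

*Proof.* Append the running cost to the state. That is, let $z=(x,y)$ solve $\dot z=F_{\pi_\xi(t)}(z,u)$ with $z(0)=(x_0,0)$, where $F_q=(f_q,L)$ and $F_{NF}=0$. These fields have a common Lipschitz constant $K$, and inputs are bounded by $M$. By Gronwall's inequality, all trajectories stay in one ball during $[0,T]$. Let $B$ bound the fields on that ball for inputs of norm at most $M$. Then, for $t\le T$,

$$\|z(t)-z'(t)\|\le K\int_0^t\|z-z'\|+K\int_0^T\|u-u'\|+2B\,\Delta(\xi,\xi').$$

By Gronwall's inequality again, $\sup_{[0,T]}\|z-z'\|$ is at most $e^{KT}$ times the sum of the last two terms.

Since $z$ is constant after the horizon, $J=y(T)+\phi(x(T))$ and $\psi=\max_j\max_{[0,T]}h_j(x(t))$. Both are Lipschitz in $z$ for the supremum norm, which proves (4). Continuity follows from Proposition 1 and the Cauchy–Schwarz inequality. ∎

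### 4.2 Optimality Function and Sufficient Descent

**Proposition 3.** *Let Assumptions 1–3 hold.*

*(i) If $\xi\sim\xi'$, then $J$, $\psi$, and $\theta$ take the same values at $\xi$ and $\xi'$.*

*(ii) If $\xi\in\mathcal F$, then $\theta(\xi)\le0$.*

*Proof.* (i) The signal determines the horizon and the trajectory, hence $J$ and $\psi$. The two points admit the same parameters $\eta$, and $\rho^\eta_\xi(\lambda)\sim\rho^\eta_{\xi'}(\lambda)$ for small $\lambda$. So the difference quotients defining $\theta$ coincide for small $\lambda$.

(ii) We may assume $\mu_f>0$. Take $\eta=(\pi_\xi(0^+),0,u(0))$. For small $\lambda$, this insertion leaves $\pi_\xi$ unchanged. By right-continuity, it changes $u$ by $o(\lambda)$ in $L^1$. Then (4) gives $DJ(\xi;\eta)=D\psi(\xi;\eta)=0$, so $\theta(\xi)\le\max\{0,\psi(\xi)\}=0$. ∎

We can now prove the main theorem, which is Theorem 3 of [3].

**Theorem 1.** *Under Assumptions 1–4, the map $a$ of Algorithm 1 has the sufficient descent property. The same holds for $a=\hat a\circ r$ with any map $r$ satisfying (3).*

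*Proof.* Suppose the property fails at a point $\xi=(\sigma,s,u)$ with $\theta(\xi)<0$. Then there are $\xi_k\in\mathcal F$ with $d(\xi_k,\xi)<1/k$ and

$$J(a(\xi_k))-J(\xi_k)>-1/k. \tag{5}$$

Put $\zeta_k=r(\xi_k)$. Every $\xi_k$ has mode sequence $\sigma$, so by (3) every $\zeta_k$ has at most $N(\xi)+2$ entries. Along a subsequence, the $\zeta_k$ therefore share one mode sequence $\tilde\sigma$. Their durations are nonnegative and sum to $\mu_f(\xi_k)\le\mu_f(\xi)+1$, so along a further subsequence the duration vectors converge to some $\tilde s$. Their inputs are those of the $\xi_k$, which converge to $u$. Thus, along this subsequence,

$$\zeta_k\to\zeta:=(\tilde\sigma,\tilde s,u)\in\mathcal X.$$

Since $\zeta_k\sim\xi_k$, Proposition 1 gives

$$\Delta(\zeta,\xi)\le\Delta(\zeta,\zeta_k)+\Delta(\xi_k,\xi)\to0.$$

Hence $\zeta\sim\xi$. By Proposition 3(i), we have $\theta(\zeta)=\theta(\xi)<0$, $\zeta_k\in\mathcal F$, and $J(\zeta_k)=J(\xi_k)$. Assumption 4 at $\zeta$ now provides $\delta>0$ such that, for all large $k$ in the subsequence,

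$$J(a(\xi_k))-J(\xi_k)=J(\hat a(\zeta_k))-J(\zeta_k)\le-\delta.$$

This contradicts (5). ∎

The convergence statement of [3] follows by Polak's argument. As in [3], it concerns an algorithm that generates feasible points.

**Theorem 2.** *Let Assumptions 1–4 hold, let $\xi_1\in\mathcal F$, and let $\hat a(\mathcal F)\subset\mathcal F$. If Algorithm 1 stops, its last iterate is feasible and satisfies $\theta=0$. Otherwise, every accumulation point of its iterates is feasible and satisfies $\theta=0$. The same holds with any map $r$ satisfying (3).*

*Proof.* Both $r$ and $\hat a$ preserve feasibility, so all iterates are feasible. The first claim is then the stopping rule.

If the algorithm never stops, Proposition 3(ii) gives $\theta(\xi_j)<0$ for every $j$. Theorem 1 at $\xi_j$ shows that $J(\xi_{j+1})<J(\xi_j)$. Suppose $\xi_{j_k}\to\xi^*$. By Proposition 2, $\xi^*$ is feasible and the decreasing sequence $J(\xi_j)$ converges to $J(\xi^*)$. Hence $J(a(\xi_{j_k}))-J(\xi_{j_k})\to0$, and Theorem 1 rules out $\theta(\xi^*)<0$. By Proposition 3(ii), $\theta(\xi^*)=0$. ∎

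*Remark.* Theorem 2 does not assert that accumulation points exist, or that $\theta(\xi_j)\to0$. Indeed, if each iteration adds an entry and deletes none, then distinct iterates are at distance at least $1$ and cannot accumulate. Wardi and Egerstedt raise a related objection to accumulation points in spaces of schedules [8]. Our proof does not exploit this degeneracy. It also covers variants in which $r$ first deletes entries of zero duration or merges equal neighbors, so that mode sequences may recur.

## 5. EXAMPLE

Assumption 4 is strong, since it rules out $\theta<0$ at any global minimizer of an inner problem. One might hope that it is enough for $\hat a$ to solve each inner problem exactly. In this section, we show that it is not.

Take $n=2$, $m=1$, $M=1$, $x_0=0$, and

$$f_1(x,u)=(1,\,1+u),\quad f_2(x,u)=(1,\,x_1-1),\quad L=0,\quad \phi(x)=x_2,\quad h_1\equiv-3.$$

All data are affine, so they satisfy the regularity assumptions of [3], and every point is feasible. Since $x_1(t)=t$ up to the horizon, cost accrues at rate $1+u(t)\ge0$ in mode 1 and at rate $t-1$ in mode 2.

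**Proposition 4.** *In this problem, every inner problem has a global minimizer. However, for every choice of the inner algorithm $\hat a$, the map $a$ of Algorithm 1 fails to have the sufficient descent property.*

*Proof.* If $\sigma$ omits mode 2, the least cost is $0$, attained with $u=-1$ up to the horizon. Otherwise the least cost is $-1/2$, attained by running only mode 2 for one unit of time.

Let $\xi$ run mode 1 for two units of time, with $u=-1$ on $[0,2)$ and $u=0$ afterward. Then $J(\xi)=0$. The derivative $DJ(\xi;\eta)$ equals $1+v$ for $\alpha=1$ and $\tau-1$ for $\alpha=2$. The second entry of the maximum in (2) is always $-3$, so $\theta(\xi)=-1$.

For $k\ge3$, obtain $\xi_k$ from $\xi$ by changing the input to $+1$ on $P_k=[3/2,\,3/2+1/k)$. Then $d(\xi_k,\xi)=2/\sqrt k$ and $J(\xi_k)=2/k$. Moreover,

$$DJ(\xi_k;\eta)=DJ(\xi;\eta)-w(\tau),$$

where $w$ equals $2$ in the interior of $P_k$, $1$ at its endpoints, and $0$ elsewhere.

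With $\alpha=1$, the least value is $-2$, attained at $v=-1$ and $\tau$ interior to $P_k$. With $\alpha=2$, the value is at least $-3/2$ on the closure of $P_k$ and at least $-1$ elsewhere. Every minimizer in (2) therefore inserts mode 1. So $a(\xi_k)$ uses only mode 1, and

$$J(a(\xi_k))-J(\xi_k)\ge-2/k\to0.$$

Sufficient descent thus fails at $\xi$. ∎

By continuity of $J$, an exact inner solver satisfies the inequality of Definition 1 near every point that is not a global minimizer of its inner problem. Hence Theorem 1 becomes false if Assumption 4 is imposed only at such points.

By Theorem 1, no inner algorithm satisfies Assumption 4 in this example. Control-affine dynamics and a convex running cost therefore do not guarantee that assumption, contrary to the discussion after Proposition 9 of [3].

## 6. CONCLUSION

For Lipschitz data and bounded, right-continuous inputs, the bi-level algorithm of [3] inherits sufficient descent from its inner algorithm. The proof uses only two facts: the optimality function depends on the signal alone, and an insertion of zero duration preserves the signal while adding at most two entries. It therefore applies to any rule for choosing the insertion. The hypothesis on the inner algorithm is restrictive, and it cannot be replaced by exact solution of the inner problem.

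## 7. REFERENCES

[1] H. Axelsson, Y. Wardi, M. Egerstedt, and E. Verriest. Gradient descent approach to optimal mode scheduling in hybrid dynamical systems. *Journal of Optimization Theory and Applications*, 136(2):167–186, 2008.

[2] H. Chen and W. Zhang. On weak topology for optimal control of switched nonlinear systems. arXiv:1409.6000, 2014.

[3] H. Gonzalez, R. Vasudevan, M. Kamgarpour, S. S. Sastry, R. Bajcsy, and C. J. Tomlin. A descent algorithm for the optimal control of constrained nonlinear switched dynamical systems. In *Proceedings of the 13th ACM International Conference on Hybrid Systems: Computation and Control*, 2010.

[4] H. Gonzalez, R. Vasudevan, M. Kamgarpour, S. S. Sastry, R. Bajcsy, and C. J. Tomlin. A descent algorithm for the optimal control of constrained nonlinear switched dynamical systems: Appendix. Technical Report UCB/EECS-2010-9, University of California, Berkeley, 2010.

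[5] H. Gonzalez, R. Vasudevan, M. Kamgarpour, S. S. Sastry, R. Bajcsy, and C. J. Tomlin. A numerical method for the optimal control of switched systems. In *Proceedings of the 49th IEEE Conference on Decision and Control*, 2010.

[6] E. Polak. *Optimization: Algorithms and Consistent Approximations*. Springer, 1997.

[7] R. Vasudevan, H. Gonzalez, R. Bajcsy, and S. S. Sastry. Consistent approximations for the optimal control of constrained switched systems. arXiv:1208.0062, 2012.

[8] Y. Wardi and M. Egerstedt. Algorithm for optimal mode scheduling in switched systems. arXiv:1107.3099, 2011.

[9] X. Xu and P. Antsaklis. Optimal control of switched systems via nonlinear optimization based on direct differentiations of value functions. *International Journal of Control*, 75(16–17):1406–1426, 2002.
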